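# Ranking Bounds Without the Degenerate Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for ranking estimators are usually proved by splitting the empirical risk into an empirical process and a degenerate U-process, with an entropy condition for each. We prove that the second process needs no condition when the bound is to be uniform in the distribution. For every family of ranking rules and every bounded loss, the localized U-process and its localized first-order term have equivalent worst-case moments of all orders. For convex families and strongly convex losses we deduce bounds that strengthen the main theorem of Rejchel (2012). The factor $\ln n$ disappears, every entropy exponent is allowed, and entropy is measured in one argument of the rule only. We give matching minimax lower bounds for a wide collection of families. We also construct a family for which the first-order term gives $n^{-2/3}$, while the complexity in one argument gives only $n^{-1/2}$.

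**Keywords:** convex risk minimization, excess risk, Hoeffding's decomposition, minimax rate, U-process

## 1. Introduction

In ranking we see the features of two objects and have to decide which object is better. An object is a random vector $Z=(X,Y)$ with distribution $P$ on $\mathcal X\times\mathbb R$, where $X$ contains the features and $Y$ determines the order. A ranking rule is a function $f:\mathcal X\times\mathcal X\to\mathbb R$, and a positive value of $f(x_1,x_2)$ is read as the prediction $y_1>y_2$.

The number of misordered pairs is hard to minimize, so algorithms use a convex loss $\psi$. Put $\psi_f(z_1,z_2)=\psi[\operatorname{sign}(y_1-y_2)f(x_1,x_2)]$. For independent copies $Z_1,\dots,Z_n$ of $Z$, the risk and the empirical risk are

$$Q(f)=\mathbb E\,\psi_f(Z_1,Z_2),\qquad Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\psi_f(Z_i,Z_j).$$

Let $f^*$ and $f_n$ be their minimizers in a family $\mathcal F$. We study the excess risk $Q(f_n)-Q(f^*)$.

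Clémençon et al. (2008) analysed ranking estimators through Hoeffding's decomposition and obtained fast rates for the 0–1 loss. Rejchel (2012, Theorem 8) obtained fast rates for convex families and strongly convex losses. He imposed two conditions on the covering numbers of $\mathcal F$, one for each term of the decomposition. If these numbers are $O(t^{-V_i})$, $i=1,2$, his bound at confidence $1-\alpha$ has the order

$$\max(V_1,V_2)\,\frac{\ln n+\ln(1/\alpha)}n .$$

If their logarithms are $O(t^{-V_i})$ with $V_i<1$, his rate is $n^{-2/(2+V_1)}$. The restriction $V_i<1$ comes from the degenerate term. Both conditions, with this restriction, reappear in the oracle inequalities of Lei and Shi (2023) for kernel methods and of Zhou et al. (2023) for nonconvex families. See also Rejchel (2015) on large families. One can avoid the decomposition by reducing to $\lfloor n/2\rfloor$ independent pairs (Hoeffding, 1963), but then one pays for the full complexity of $\mathcal F$ as a class of functions of two objects.

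That complexity is known to be too large in related problems. Livni and Mansour (2019) and Coregliano and Malliaris (2024) proved uniform convergence, at slow rates, under dimension conditions on the sections $f(\cdot,x)$. Graham et al. (2021) showed that kernel smoothing of dyadic data has the rate of dimension $d$ rather than $2d$.

Our main result is that, uniformly in $P$, the first term of Hoeffding's decomposition, localized by the excess risk, controls the whole localized U-process. The converse also holds. This equivalence requires no entropy, variance or convexity assumption. The idea is to condition on half of the sample. The degenerate term then becomes part of the first-order term of *another ranking problem*, and the excess risk in that problem is controlled by the very quantity we want to bound.

Section 2.1 treats the empirical term, Section 2.2 proves the equivalence, and Section 2.3 contains lower bounds. The main theorem and three examples are in Section 2.4.

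## 2. Generalization Bounds

Throughout, $n\ge2$, the loss is bounded on $[-1,1]$, and all ranking rules satisfy $f(x_1,x_2)=-f(x_2,x_1)$ and $|f|\le1$. Any other uniform bound reduces to this one by rescaling $\psi$. As usual, we assume that the minimizers exist and that the estimators and suprema below are measurable.

Let $\mathcal P$ be either the set of all distributions or the set of distributions *without ties*, meaning that $\mathbb P(Y_1=Y_2,\,X_1\ne X_2)=0$. Everything except Example 3 holds for both choices.

Write $\mathcal E_P(f)=Q(f)-Q(f^*)$ and $e_P(f,g)=\mathcal E_P(f)+\mathcal E_P(g)$. For a signed measure $\nu$ on pairs of objects let $\nu[f,g]=\int(\psi_f-\psi_g)\,d\nu$. Let $P_n$ be the empirical measure and $U_n=\frac1{n(n-1)}\sum_{i\neq j}\delta_{(Z_i,Z_j)}$. The kernels $\psi_f-\psi_g$ are symmetric and vanish on the diagonal. Hoeffding's decomposition reads

$$(U_n-P\otimes P)[f,g]=2\,((P_n-P)\otimes P)[f,g]+D_n[f,g],\tag{1}$$

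where $D_n[f,g]$ is a degenerate U-statistic. For $K>0$ define the bounded nonnegative variables

$$W_n(K)=\sup_{f,g\in\mathcal F}\big\{K\,(U_n-P\otimes P)[f,g]-e_P(f,g)\big\},$$

$$T_n(K)=\sup_{f,g\in\mathcal F}\big\{K\,((P_n-P)\otimes P)[f,g]-e_P(f,g)\big\}.$$

The variable $W_n(K)$ is the smallest remainder in a uniform relative comparison of empirical and true differences of risks. In particular,

$$\mathcal E_P(f)\le2\,[Q_n(f)-Q_n(f^*)]+W_n(2)\qquad\text{for all } f\in\mathcal F.\tag{2}$$

The variable $T_n(K)$ involves only an ordinary empirical process. For $p\ge1$ put

$$\Omega_{n,p}(K)=\sup_{P\in\mathcal P}\|W_n(K)\|_p,\qquad\Gamma_{n,p}(K)=\sup_{P\in\mathcal P}\|T_n(K)\|_p,\qquad\Gamma_n=\Gamma_{n,1}.$$

By the *convex case* we mean that $\mathcal F$ is convex, $\psi$ is convex and $L$-Lipschitz on $[-1,1]$, and for some $\kappa>0$

$$\frac{\psi(s)+\psi(t)}2-\psi\Big(\frac{s+t}2\Big)\ge\kappa(s-t)^2,\qquad s,t\in[-1,1].\tag{3}$$

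Rejchel's condition on the modulus of convexity implies (3). Taking $s=1$, $t=-1$ gives $4\kappa\le L$, so the constant $B=L^2/(2\kappa)$ satisfies $B\ge2L$.

For explicit rates we use the sections $\mathcal F_x=\{f(\cdot,x):f\in\mathcal F\}$ and their differences $\mathcal H_x=\mathcal F_x-\mathcal F_x$. With independent Rademacher signs $\varepsilon_i$, let

$$S_n(x)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H_x}\frac1n\sum_{i=1}^n\big[\varepsilon_ih(x_i)-h(x_i)^2\big],\qquad S_n=\sup_xS_n(x).$$

This is the offset Rademacher complexity of Liang et al. (2015), applied to a section. Functions in $\mathcal H_x$ vanish at $x$, so $nS_n$ is nondecreasing in $n$. Let $N(t)$ be the supremum, over all $x$ and all empirical measures $\mu$ on $\mathcal X$, of the covering number of $\mathcal F_x$ in $\mathbb L^2(\mu)$ at radius $t$.

**Assumption A.** For some $D,V>0$ we have $N(t)\le Dt^{-V}$ on $(0,1]$.

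**Assumption B.** For some $D,V>0$ we have $\ln N(t)\le Dt^{-V}$ on $(0,1]$.

Either one of Rejchel's two conditions, imposed uniformly in $P$ and in the sample, implies the corresponding assumption here. His first condition concerns the product of the law of $X$ and an empirical measure, and such products include $\mu\otimes\delta_x$. His second concerns the empirical measure of pairs. For the sample made of $x_1,\dots,x_n$ and $n$ copies of $x$, this measure gives mass at least $1/2$ to the pairs $(x_i,x)$ and $(x,x_i)$. So under his conditions we may take $V=\min(V_1,V_2)$.

### 2.1 Empirical Term

In this subsection we are in the convex case. Put

$$\Delta_f=\psi_f-\psi_{f^*},\qquad u_f(z_1,z_2)=\operatorname{sign}(y_1-y_2)\,(f-f^*)(x_1,x_2).$$

As in Bartlett et al. (2006) and Rejchel (2012), inequality (3) and $Q(f^*)\le Q((f+f^*)/2)$ give

$$\mathcal E_P(f)\ge2\kappa\,\mathbb Eu_f^2(Z_1,Z_2),\qquad\mathbb E\Delta_f^2(Z_1,Z_2)\le B\,\mathcal E_P(f).\tag{4}$$

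We use Talagrand's inequality in the following form, which follows from Bousquet (2002).

**Theorem 1.** *Let $\xi=\sup_v|P_nv|$, where the functions $v$ satisfy $Pv=0$, $Pv^2\le\sigma^2$ and $|v|\le b$. For every $t>0$, with probability at least $1-e^{-t}$,*

$$\xi\le2\,\mathbb E\xi+\sigma\sqrt{2t/n}+4bt/(3n).$$

The reweighting device of Bartlett et al. (2005) now reduces all moments of $T_n$ to the first one.

**Lemma 2.** *For $K\ge2$ and $p\ge1$ we have $\Gamma_{n,p}(K)\le2\Gamma_n(8K)+16K^2Bp/n$.*

**Proof.** Fix $P$ and $t>0$, and put $r=\Gamma_n(8K)+8K^2Bt/n$. Consider the centered functions

$$v_f(z)=\frac{\int\Delta_f(z,z')\,dP(z')-\mathcal E_P(f)}{r+\mathcal E_P(f)}.$$

They are bounded by $4L/r$, and $Pv_f^2\le B/(4r)$ by (4). The definition of $T_n$ gives

$$\xi=\sup_f|P_nv_f|\le\frac{1+T_n(8K)/r}{8K},$$

so $\mathbb E\xi\le1/(4K)$. By Theorem 1 and $B\ge 2L$, with probability at least $1-e^{-t}$,

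$$\xi\le\frac1{2K}+\frac1{4K}+\frac1{3K^2}\le\frac1K .$$

On this event $T_n(K)\le2r$. The claim follows because a standard exponential variable has $p$-th norm at most $p$. ∎

We need two more tools. The first is the contraction inequality with an offset (Meir and Zhang, 2003). For $\Lambda$-Lipschitz functions $\phi_i$ and bounded functions $u_i,c$ on any index set,

$$\mathbb E\sup_s\Big\{\sum_i\varepsilon_i\phi_i(u_i(s))-c(s)\Big\}\le\mathbb E\sup_s\Big\{\Lambda\sum_i\varepsilon_iu_i(s)-c(s)\Big\}.\tag{5}$$

The second concerns a convex set of vectors $u$ that contains $0$. For every vector $w$ and all $a,b>0$,

$$\sup_u\{a\langle w,u\rangle-b|u|^2\}\le\max(a,a^2/b)\,\sup_u\{\langle w,u\rangle-|u|^2\}.\tag{6}$$

This is clear if $b\ge a$. Otherwise, evaluate the expression on the right at $(b/a)u$.

**Theorem 3.** *For $K\ge1$ we have $\Gamma_n(K)\le32K^2BS_n$. Under Assumption A, $S_n\le V/(4n)$. Under Assumption B, with a constant $C$ depending on $D$ and $V$,*

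$$S_n\le C\begin{cases}n^{-2/(2+V)},&V<2,\\ n^{-1/2}\ln n,&V=2,\\ n^{-1/V},&V>2.\end{cases}\tag{7}$$

**Proof.** Split the supremum over $(f,g)$ into two suprema and use (4). This gives

$$T_n(K)\le\sum_{\pm}\int\sup_f\big\{\pm K(P_n-P)\Delta_f(\cdot,z)-2\kappa Pu_f^2(\cdot,z)\big\}\,dP(z).\tag{8}$$

Fix $z=(x,y)$ and a sign. The expression in braces equals

$$(P_n-P)(\pm K\Delta_f+\kappa u_f^2)-\kappa(P+P_n)u_f^2 .$$

Introduce an independent copy of the sample. The resulting penalty is invariant under exchanges between the two samples, so symmetrization bounds the expected supremum by

$$2\,\mathbb E\sup_f\frac1n\sum_i\big[\varepsilon_i(\pm K\Delta_f+\kappa u_f^2)(Z_i,z)-\kappa u_f^2(Z_i,z)\big].$$

The coefficient of $\varepsilon_i$ is a function of $u_f(Z_i,z)$ with Lipschitz constant at most $KL+4\kappa\le2KL$. Apply (5) and (6) given the sample. Nonzero values of $\operatorname{sign}(Y_i-y)$ are absorbed by $\varepsilon_i$, and a zero value amounts to replacing $X_i$ by $x$. Hence

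$$\mathbb E\sup_f\big\{\pm K(P_n-P)\Delta_f(\cdot,z)-2\kappa Pu_f^2(\cdot,z)\big\}\le16K^2BS_n(x).\tag{9}$$

Together with (8), this proves the first claim.

Now fix $x,x_1,\dots,x_n$ and identify functions with their vectors of values. A convex set of affine dimension $k$ contains a $k$-dimensional ball, so its covering numbers grow at least like $t^{-k}$. Under Assumption A the set $\mathcal H_x$ therefore lies in a subspace of dimension at most $V$. If $\Pi$ is the orthogonal projection onto that subspace, then $\langle\varepsilon,h\rangle-|h|^2\le|\Pi\varepsilon|^2/4$. The mean of the right side is at most $V/4$.

Under Assumption B we chain as in Liang et al. (2015). Use the normalized inner product $\langle\cdot,\cdot\rangle_n$. Take $r\le1$ and an $r$-net of $\mathcal H_x$ with at most $\exp(Cr^{-V})$ points. Let $h'$ be the net point closest to $h$. Then

$$\langle\varepsilon,h\rangle_n-\|h\|_n^2\le\big[\langle\varepsilon,h'\rangle_n-\tfrac12\|h'\|_n^2\big]+r^2+\langle\varepsilon,h-h'\rangle_n .$$

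Since $\mathbb E\exp(\langle\varepsilon,h'\rangle-|h'|^2/2)\le1$, the expected maximum of the bracket is at most $Cr^{-V}/n$. Dudley's truncated entropy bound (see Srebro et al., 2010), applied to the last term, gives for $0\le\gamma\le r$

$$S_n\le C\Big(\frac{r^{-V}}n+r^2+\gamma+\frac1{\sqrt n}\int_\gamma^rt^{-V/2}\,dt\Big).$$

Take $r=n^{-1/(2+V)}$, with $\gamma=0$ if $V<2$ and $\gamma=n^{-1/V}$ otherwise. ∎

### 2.2 Degenerate Component

Here the family and the bounded loss are arbitrary. The next theorem replaces the usual estimate of $D_n$.

**Theorem 4.** *For all $K\ge2$ and $p\ge1$,*

$$\Gamma_{n,p}(2K/5)\le\Omega_{n,p}(K)\le\Gamma_{n,p}(24K).$$

The left inequality, and the splitting of the sample in Step 1 below, use standard devices of decoupling theory (de la Peña and Giné, 1999). The new assertion is the right inequality.

**Proof.** Fix $P\in\mathcal P$. Abbreviate $W=W_n(K)$, $T=T_n(24K)$ and $e=e_P(f,g)$. For a set of indices $I$, let $P_I$ be the empirical measure of $(Z_i)_{i\in I}$, and let $\mathbb E_I$ be the conditional expectation given these variables.

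*Step 1: splitting the sample.* Let $m=\lfloor n/2\rfloor$, $I=\{1,\dots,m\}$, $J=\{m+1,\dots,n\}$ and $\pi=m/n\in[1/3,1/2]$. Put

$$W'=\sup_{f,g}\big\{K(P_J\otimes P_I-P\otimes P)[f,g]-e\big\}\ge0.$$

The measure $U_n$ is the average of $P_J\otimes P_I$ over all permutations of the sample. Hence $\|W\|_p\le\|W'\|_p$.

Introduce the random distribution

$$\mu=\pi P_I+(1-\pi)P .$$

It belongs to $\mathcal P$ almost surely. Indeed, if $P$ has no ties, then the expected $\mu\otimes\mu$-measure of $\{y_1=y_2,\,x_1\ne x_2\}$ is zero. On symmetric kernels we have the identity

$$P_J\otimes P_I-P\otimes P=(P_I-P)\otimes P-\frac{1-\pi}\pi(P_J-P)\otimes P+\frac1\pi(P_J-P)\otimes\mu .\tag{10}$$

The first two terms on the right are $\pi^{-1}\mathbb E_I$ and $-\pi^{-1}\mathbb E_J$ applied to $(P_n-P)\otimes P$. By definition, $24K\,|((P_n-P)\otimes P)[f,g]|\le e+T$. So these two terms, evaluated at $[f,g]$ and multiplied by $24K$, add up to at most

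$$6e+3\,\mathbb E_IT+3\,\mathbb E_JT .\tag{11}$$

*Step 2: the last term of (10) is an empirical term for $\mu$.* Given $(Z_i)_{i\in I}$, draw $n$ independent points from $\mu$, independently of $(Z_j)_{j\in J}$. For each point first toss a coin, which selects $P$ with probability $1-\pi$ and $P_I$ otherwise.

Let $q$ be the probability that at least $n-m$ coins select $P$. Since $1-\pi\ge1/2$ and $n-m=\lceil n/2\rceil$, we have $q\ge1/2$. When this event occurs, overwrite the first $n-m$ points drawn from $P$ by the points $Z_j$, $j\in J$.

Given $(Z_i)_{i\in I}$, the result is still an independent sample of size $n$ from $\mu$. Its empirical measure $\mu_n$ satisfies

$$\mathbb E_{I\cup J}(\mu_n-\mu)=q(1-\pi)(P_J-P).$$

Let $T^\mu$ be the variable $T_n(24K)$ computed for the distribution $\mu$ and this sample. Conditioning on $(Z_i)_{i\in I}$ shows that $\|T^\mu\|_p\le\Gamma_{n,p}(24K)$. Since $q\pi(1-\pi)\ge1/9$,

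$$\frac{24K}\pi\,((P_J-P)\otimes\mu)[f,g]\le9\,e_\mu(f,g)+9\,\mathbb E_{I\cup J}T^\mu .\tag{12}$$

*Step 3: comparing the two excess risks.* The kernel $\psi_f-\psi_g$ vanishes on the diagonal, so counting pairs gives

$$(\mu\otimes\mu)[f,g]=\frac{n-1}n\,\mathbb E_IU_n[f,g]+\frac{1-\pi}n\,(P\otimes P)[f,g].$$

The two coefficients sum to a number $c_n\in[1/2,1]$. By the definition of $W$ and since $K\ge2$,

$$\begin{aligned}(\mu\otimes\mu)[f,g]&\le c_n[\mathcal E_P(f)-\mathcal E_P(g)]+\tfrac12[\mathcal E_P(f)+\mathcal E_P(g)+\mathbb E_IW]\\&\le2\mathcal E_P(f)+\tfrac12\mathbb E_IW .\end{aligned}$$

The supremum of the left side over $g$ is $\mathcal E_\mu(f)$. Therefore

$$e_\mu(f,g)\le2e+\mathbb E_IW .\tag{13}$$

*Step 4: solving for $W$.* Combine (10)–(13). The multiples of $e$ add up to $24e$, so

$$24W'\le3\,\mathbb E_IT+3\,\mathbb E_JT+9\,\mathbb E_{I\cup J}T^\mu+9\,\mathbb E_IW .$$

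Conditional expectations are contractions in $\mathbb L^p$. Thus

$$24\|W\|_p\le15\,\Gamma_{n,p}(24K)+9\|W\|_p .$$

As $W$ is bounded, the right inequality of the theorem follows.

*Step 5: the converse.* Let $\mathbb M=2^{-n}\sum_I\mathbb E_I$, where the sum is over all subsets of indices. This operator multiplies the two terms on the right of (1) by $1/2$ and $1/4$, respectively. Hence

$$2\,((P_n-P)\otimes P)[f,g]=4\,\mathbb M(U_n-P\otimes P)[f,g]+(U_n-P\otimes P)[g,f].$$

After multiplication by $K$, the right side is at most $5e+4\mathbb MW+W$. So $T_n(2K/5)\le(4\mathbb MW+W)/5$, and it remains to take norms. ∎

### 2.3 Lower Bounds

We return to the convex case and suppose in addition that, for some $a,M>0$,

$$\psi(t)\le\psi(0)-at+Mt^2,\qquad|t|\le1 .\tag{14}$$

The exponential, logistic and quadratic losses satisfy both (3) and (14). Convexity and (14) force $\psi'(0)=-a$. Then (3), applied to $0$ and $t$, gives

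$$\psi(t)\ge\psi(0)-at+2\kappa t^2,\qquad|t|\le1 .\tag{15}$$

We also ask that sections can serve as scoring functions.

**Assumption C.** There is $\theta\in(0,1]$ such that, for every $x$ and $h\in\mathcal H_x$, the rule $(x_1,x_2)\mapsto\theta[h(x_1)-h(x_2)]$ belongs to $\mathcal F$.

The next lemma says that knowing a small fraction of the signs yields only a small fraction of the worst-case complexity. It needs no regularity of the sequence $S_n$.

**Lemma 5.** *Let $m=l^3n$ for a positive integer $l$. Let $\sigma_1,\dots,\sigma_m$ be Rademacher signs, and let $I$ be an independent uniformly distributed $n$-element subset of $\{1,\dots,m\}$. For all $x,x_1,\dots,x_m$,*

$$\mathbb E\sup_{h\in\mathcal H_x}\Big\{\sum_{i\in I}\sigma_ih(x_i)-\sum_{i=1}^mh(x_i)^2\Big\}\le\frac4l\,mS_m .$$

**Proof.** Identify $\mathcal H_x$ with the closure of its set of value vectors in $\mathbb R^m$. This set is compact, convex and symmetric. So the maximizer $h^I$ is unique and is an odd function of $(\sigma_i)_{i\in I}$. Put $A_1=\mathbb E\sum_{i\in I}\sigma_ih^I_i$ and $A_2=\mathbb E|h^I|^2$. The left side of the claim is $A_1-A_2\ge0$.

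Choose disjoint $n$-element sets $I_1,\dots,I_l$ uniformly at random. Let $J$ be their union and $\tilde h=l^{-1}\sum_jh^{I_j}$. Given the sets, the vectors $h^{I_j}$ are independent and centered. Therefore

$$\mathbb E\sum_{i\in J}\sigma_i\tilde h_i=A_1,\qquad\mathbb E|\tilde h|^2=A_2/l .$$

Repeat each point $x_i$, $i\in J$, exactly $l^2$ times, which gives $m$ points. A sum of $l^2$ signs is distributed as a sign times an independent modulus, whose mean $w$ is at least $l/2$ by Khinchin's inequality. Jensen's inequality and the choice $h=\tilde h/2$ yield

$$mS_m\ge\mathbb E\sup_h\sum_{i\in J}\big[w\sigma_ih_i-l^2h_i^2\big]\ge\frac l4(A_1-A_2).\qquad∎$$

**Theorem 6.** *In the convex case, let (14) and Assumption C hold. There is $c>0$, depending only on $a,M,\kappa,\theta$, with the following properties.*

*(i) Every estimator $\hat f$ with values in $\mathcal F$ satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f)\ge cS_n$.*

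*(ii) Suppose that the value vectors of some $\mathcal H_{x_0}$ at points $x_1,\dots,x_m$ include $\{-\delta,\delta\}^m$, where $0<\delta\le1$. Then every estimator, with values in $\mathcal F$ or not, satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f)\ge c\min(\delta^2,m/n)$.*

**Proof.** We use a hypercube of distributions in the manner of Assouad (1983). As in Graham et al. (2021), the competing rules are additive.

Take points $x_0,\dots,x_m$, a number $\beta\in(0,1]$ and a uniformly distributed $\sigma\in\{-1,1\}^m$. Put $b_0=0$ and $b_i=\beta\sigma_i$. Define $P_\sigma$ as follows. Draw an index $\iota$ that equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,m\}$. Let $X=x_\iota$. Let $Y$ be a sign with conditional mean $b_\iota$, multiplied by an independent uniform variable on $(0,1)$. Denote the risk under $P_\sigma$ by $Q_\sigma$.

There are no ties, and for two independent objects

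$$\mathbb E[\operatorname{sign}(Y-Y')\mid\iota,\iota']=(b_\iota-b_{\iota'})/2.$$

By antisymmetry, $\operatorname{sign}(Y-Y')f(X,X')$ has the same mean as $b_\iota f(X,X')$.

Let $\tau=\min(\theta,a/(8M))$, and let a bar denote the average over $i=1,\dots,m$. Assumption C gives $0\in\mathcal F$. By convexity, $\mathcal F$ contains $\tau[h(x)-h(x')]$ for every $h\in\mathcal H_{x_0}$. Since $h(x_0)=0$, inequality (14) gives

$$\inf_{\mathcal F}Q_\sigma-\psi(0)\le-a\tau\beta\Big(\tfrac12\overline{\sigma h}-\tfrac14\bar\sigma\bar h\Big)+M\tau^2\,\overline{h^2}.\tag{16}$$

This extends by continuity to the closure of the set of value vectors.

Next let $\hat\sigma_i$ be the conditional mean of $\sigma_i$ given the sample and any further information we choose to reveal. By (15),

$$\mathbb EQ_\sigma(\hat f)-\psi(0)\ge-\frac1{2m}\,\mathbb E\sum_{i=1}^m\big[a\beta\hat\sigma_i\hat f(x_i,X')-2\kappa\hat f(x_i,X')^2\big].\tag{17}$$

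Here $X'$ is independent of everything else, because its law does not depend on $\sigma$.

*(i)* Let $\beta=1$ and $m=l^3n$. Choose the points so that

$$R=\mathbb E\sup_{h\in\mathcal H_{x_0}}\big(\overline{\sigma h}-\overline{h^2}\big)\ge S_m/2,$$

and let $h=h_\sigma$ be the maximizer in the closure. The product $\bar\sigma\bar h$ is the average of $\overline{\sigma'h}$ over the cyclic shifts $\sigma'$ of $\sigma$. Each shift is uniformly distributed, so $\mathbb E(\bar\sigma\bar h-\overline{h^2})\le R$. This means that $\mathbb E\,\bar\sigma\bar h\le\mathbb E\,\overline{\sigma h}$. Hence the mean of the right side of (16) is at most $-a\tau R/4\le-a\tau S_m/8$.

Reveal the indices of the sample. Enlarge the set of nonzero ones at random to an $n$-element set $I$, and reveal $(\sigma_i)_{i\in I}$. Then $I$ is uniform and independent of $\sigma$, and $\hat\sigma_i=\sigma_i\mathbb I(i\in I)$. Moreover, $\hat f(\cdot,X')\in\mathcal H_{X'}$ because $0\in\mathcal F$. By (6) and Lemma 5, the right side of (17) is at least

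$$-\frac2l\max\Big(a,\frac{a^2}{2\kappa}\Big)S_m.$$

Choose $l=\lceil32\max(1,a/(2\kappa))/\tau\rceil$. The mean excess risk is then at least $a\tau S_m/16\ge a\tau S_n/(16l^3)$.

*(ii)* For $\beta\le\delta$ we may take $h(x_i)=\beta\sigma_i$ in (16), whose right side is then at most $-a\tau\beta^2/8$.

Reveal the indices of the sample, and suppose that $i$ occurs $N_i$ times. Let $p_\pm$ be the probability functions of the corresponding signs when $\sigma_i=\pm1$. Then

$$\mathbb E(\hat\sigma_i^2\mid N_i)=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2-2(1-\beta^2)^{N_i/2}\le2N_i\beta^2 .$$

So $\mathbb E\hat\sigma_i^2\le n\beta^2/m$. Maximizing each summand in (17) over the value of $\hat f$ bounds its right side below by $-a^2n\beta^4/(16\kappa m)$. With $\beta^2=\min(\delta^2,\kappa\tau m/(an))$, the mean excess risk is at least $a\tau\beta^2/16$. ∎

### 2.4 Main Result and Examples

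**Theorem 7.** *Let $P\in\mathcal P$, and let $f_n$ be any minimizer of $Q_n$ in $\mathcal F$.*

*(a) For every family, every bounded loss and every $p\ge1$,*

$$\|Q(f_n)-Q(f^*)\|_p\le\Omega_{n,p}(2)\le\Gamma_{n,p}(48).$$

*Conversely, $\Omega_{n,p}(2)\ge\Gamma_{n,p}(4/5)$.*

*(b) In the convex case, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$Q(f_n)-Q(f^*)\le6\,\Gamma_n(384)+C_1B\,\frac{\ln(e/\alpha)}n\le C_2B\Big(S_n+\frac{\ln(e/\alpha)}n\Big),\tag{18}$$

*where $C_1,C_2$ are absolute constants. Under Assumption A the bound is at most $C_2B[V+\ln(e/\alpha)]/n$. Under Assumption B, with any $V>0$, the term $S_n$ satisfies (7).*

*(c) If, in the convex case, (14) and Assumption C also hold, then for every $n\ge2$*

$$cS_n\le\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f)\le\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(f_n)\le\Gamma_n(48)\le C_2BS_n .$$

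*The infimum is over estimators with values in $\mathcal F$, and $c$ is the constant of Theorem 6.*

**Proof.** Part (a) follows from (2) and Theorem 4. For (b), take $p=\ln(e/\alpha)$. By (a) and Markov's inequality, the excess risk exceeds $e\,\Gamma_{n,p}(48)$ with probability at most $e^{-p}\le\alpha$. Now apply Lemma 2 and Theorem 3. Part (c) combines Theorem 6(i), part (a) with $p=1$, and Theorem 3. ∎

**Remark 8.** The converse in (a) concerns the uniform remainder $W_n$. We claim minimax optimality of $f_n$ only under the hypotheses of (c). Also, our bounds are uniform over $\mathcal P$, so they do not replace results whose entropy conditions hold for one particular $P$ only. We have not optimized the constants.

In the examples the loss satisfies (3) and (14).

**Example 1 (bilinear rules).** Let $f(x_1,x_2)=\varphi(x_1)^T\Theta\varphi(x_2)$, where $\varphi:\mathcal X\to\mathbb R^k$, $k\ge2$, and $\Theta$ ranges over the skew-symmetric matrices for which $|f|\le1$. The family can have dimension $k(k-1)/2$, and Rejchel's theorem then gives $k^2\ln n/n$. The sections have dimension at most $k$, so (18) gives $[k+\ln(e/\alpha)]/n$.

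If $\varphi$ consists of the indicators of a partition into $k$ nonempty cells, Assumption C holds with $\theta=1/4$. Theorem 6(ii), with $m=k-1$ and $\delta=1$, shows that no estimator improves on $\min(1,k/n)$.

**Example 2 (smooth rules and boosting).** Let $\mathcal G$ be the unit ball of the Hölder space $C^s([0,1]^d)$, and let $\mathcal F$ consist of all ranking rules whose sections lie in $\mathcal G$. Assumption B holds with $V=d/s$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Assumption C holds with $\theta=1/4$, because $\mathcal G$ is convex, symmetric and contains the constants in $[-1,1]$. Signed sums of $m$ disjoint bumps vanishing at $x_0$ give the cube of Theorem 6(ii), with $\delta$ of order $m^{-s/d}$.

For $s>d/2$ the rate of $f_n$ is therefore $n^{-2s/(2s+d)}$. Taking $m$ of order $n^{d/(2s+d)}$ shows that it is optimal among all estimators. For $s<d/2$ the rate is $n^{-s/d}$. It is optimal among estimators with values in $\mathcal F$, because the cube with $m=n$ gives $S_n\ge\delta-\delta^2$. As a class of functions of two objects, $\mathcal F$ has entropy exponent at least $2d/s$. So Rejchel's theorem requires $s>2d$ and gives at best $n^{-s/(s+d)}$.

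For boosting, suppose that the sections of the base rules have covering numbers $O(t^{-v})$, uniformly over sections and measures. Their convex hull satisfies Assumption B with $V=2v/(v+2)$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). The empirical minimizer over the hull thus has the rate $n^{-(v+2)/(2v+2)}$, however many base rules it combines.

The last example shows that the first bound in (18) can be smaller than the second by a power of $n$.

**Example 3 (sections do not determine the rate).** Let $\mathcal P$ be the distributions without ties. Let $n=k^4$ and $\mathcal X=\{x_0\}\cup\{1,\dots,k\}^2$. For $w\in[-1,1]^{k\times k}$ define an antisymmetric rule by

$$f_w((i,j),(i',j'))=w_{ij'}\,\mathbb I(i>i')-w_{i'j}\,\mathbb I(i'>i),\qquad f_w((i,j),x_0)=w_{ij}/k .$$

These rules form a convex family of dimension $\sqrt n$. We claim that

$$S_n\ge\tfrac1{16}\,n^{-1/2},\qquad\Gamma_n(K)\le Cn^{-2/3}\quad (K\ge1),$$

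where $C$ depends only on $K,L,\kappa$. Thus $f_n$ has excess risk $O(n^{-2/3})$ uniformly over $\mathcal P$, although neither the dimension nor $S_n$ gives a fast rate.

For the first claim, use the section at $x_0$ and repeat every cell $(i,j)$ exactly $k^2$ times. In each cell let $h=\pm1/(4k)$, with the sign of that cell's Rademacher sum. Then $nS_n\ge k^2(1/8-1/16)$.

For the second claim fix $P$, and put

$$p_{ij}=\mathbb P(X=(i,j)),\qquad p_i=\sum_jp_{ij},\qquad q_{ij}=\sum_{i'<i}p_{i'j}.$$

Write $f^*=f_{w^*}$ and $v=w-w^*$. There are no ties, so the pairs with $i>i'$ give $\mathbb Eu_{f_w}^2\ge\sum_{i,j}p_iq_{ij}v_{ij}^2$. Hence (8) remains true with the penalty

$$\kappa Pu_f^2(\cdot,z)+\kappa\sum_{i,j}p_iq_{ij}v_{ij}^2 .$$

If $z=(x,y)$ and $x\ne x_0$, the section has dimension at most $2k$. Drop the second part of the penalty and apply (9) with $2K$ in place of $K$. The expected supremum is at most $Ck/n$.

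If $x=x_0$, symmetrization and (5) bound the expected supremum by

$$2\sum_{i,j}\mathbb E\sup_{|t|\le2}\Big\{\frac{KL}k\,\xi_{ij}t-\frac\kappa2\Big(\frac{p_{ij}}{k^2}+p_iq_{ij}\Big)t^2\Big\},\qquad\xi_{ij}=\frac1n\sum_{s=1}^n\varepsilon_s\mathbb I(X_s=(i,j)).$$

Cells with $p_{ij}=0$ contribute nothing. Since $\mathbb E\xi_{ij}^2=p_{ij}/n$, any other cell contributes at most

$$C\min\Big\{\frac{p_{ij}}{nk^2p_iq_{ij}},\ \frac1n,\ \frac1k\sqrt{\frac{p_{ij}}n}\Big\}.$$

Let $\eta=k^{-7/3}$. By the first bound, the cells with $q_{ij}\ge\eta$ contribute at most $C/(nk\eta)=Ck^{-8/3}$. In each column the other cells form an initial segment. By the second bound, the last cells of these segments contribute at most $Ck/n=Ck^{-3}$. The remaining cells have total probability at most $k\eta$. By the third bound and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{k\eta/n}=Ck^{-8/3}$. Since $k^{-8/3}=n^{-2/3}$, the claim follows.

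All our bounds concern the estimation error. Combined with a bound on the approximation error of $\mathcal F$, they control the probability of misordering a pair through the calibration inequalities of Bartlett et al. (2006) and Clémençon et al. (2008).
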